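# False convergence of Riemannian Trust-Region estimates of noise Covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether the Riemannian trust-region method, with the affine invariant metric and truncated conjugate gradients, solves the least squares problem of an adaptive Kalman filter. It is shown that the method can converge to a singular, non-optimal matrix for an open set of strictly convex quadratic costs and initial points. This happens even for the squared Frobenius distance to a positive definite matrix, and for every cap on the trust-region radius. For two states, the result holds when the exponent $\theta$ in the conjugate gradient stopping rule is less than $1$, and for $\theta=1$ if the cost has enough curvature. For more states it holds with $1/2$ in place of $1$. The failure carries over to the filter. For a vector random walk observed in white noise, with a specified weighting, a large prior weight and sufficiently small stopping tolerances, the process noise covariance estimate converges to a wrong matrix with positive probability from every admissible initial guess.

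## 1 Introduction

Correlation methods estimate the noise covariance matrices $Q$ and $R$ of a linear system by linear least squares [2, 3, 4]. The recursive least squares (RLS) estimates are symmetric, but they can be indefinite during transients, and a Kalman filter cannot safely use them then. Moghe, Akella and Zanetti [1] proposed to minimize each RLS cost over the symmetric positive definite (SPD) matrices with the Riemannian trust-region (RTR) method [5, 6]. They use the affine invariant metric, the exact Hessian, geodesic steps, and the truncated conjugate gradient (tCG) solver [7, 8].

Their consistency result [1, Theorem 11] rests on the statement that RTR returns the RLS update whenever that update is SPD [1, Proposition 10]. The argument is that the Riemannian gradient $X\nabla J(X)X$ tends to zero while $X$ is invertible. However, the boundary of the cone is at infinite distance in this metric and the cost is finite there. The gradient can therefore also vanish because $X$ becomes singular. This raises the question studied here: *can the method really converge to a wrong point of the boundary, or is this only a gap in the argument?*

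There are reasons to expect the latter. When the minimizer is SPD, the gradient flow of this metric converges to it from every initial point [9]. Comparisons of metrics on SPD matrices show that the affine invariant one can be badly conditioned, and analyze local rates near the minimizer [10, 11].

The closest negative results concern other algorithms. Muramatsu [12], and Muramatsu and Vanderbei [13], constructed linear semidefinite programs with equality constraints on which affine scaling methods converge to non-optimal points. Chen, Li and So [14] identified spurious stationary points of Bregman methods and proved that the iterates can stay near them for any prescribed finite time. The closest analysis of tCG is that of Rebjock and Boumal [15]. They split the Hessian into large and small eigenvalues and use the stopping rule to prove capture by non-isolated minima. That splitting is also used below. Here, however, the limit is not a minimum, and tCG does take long steps in the flat directions.

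Two results are established in this paper.

* Theorem 9 shows that the minimizer of the cost over a maximal face of the cone captures the iterates permanently, under Assumption 4. The assumption requires that this point lie inside the face and that rotating the face lower the cost. It also restricts the tCG exponent as stated in the abstract.
* Theorem 12 shows that the estimator of [1] is inconsistent for a persistently excited system, when the prior weight is large and each optimization is run to a sufficiently small gradient tolerance.

Hence [1, Proposition 10] and [1, Theorem 11] do not hold as stated. We are not aware of an earlier proof that this widely used method can fail on a strictly convex quadratic with an SPD minimizer.

Section 2 recalls the estimator and Section 3 the RTR method. Section 4 contains the two theorems. Section 5 gives examples, and Section 6 lists the cases left open.

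*Notation:* $\mathbb S_n$ and $\mathbb P_n$ are the symmetric and the SPD matrices of size $n$. A pair $X=(Q,R)$ is identified with the block diagonal matrix $\mathrm{diag}(R,Q)$. We write $\mathcal M=\mathbb P_n\times\mathbb P_p$, $\overline{\mathcal M}$ for its closure, and $d$ for its dimension. Throughout $n\ge2$, and $p=0$ means that $R$ is absent. Norms and inner products are Euclidean or Frobenius, and $\mathrm{Exp}$ is the matrix exponential. Arithmetic is exact.

## 2 Estimator Formulation

### 2.1 Problem Formulation

The measurement difference method gives at time $k$ a known linear map $D_k$ and a statistic $b_k$ with mean $D_k(Q,R)$. The estimator of [1] starts RTR at $\hat X_{k-1}$ and applies it to

$$J_k(X)=\tfrac12\|D_kX-b_k\|^2_{R_W^{-1}}+\tfrac12\|X-\hat X_{k-1}\|^2_{\Psi_{k-1}^{-1}},\qquad \Psi_k^{-1}=\Psi_{k-1}^{-1}+D_k^TR_W^{-1}D_k .$$

The weights $R_W$ and $\Psi_0$ are chosen by the user. We take $\hat X_k=(\hat Q_k,\hat R_k)$ to be the first iterate whose Riemannian gradient has norm at most $\mathrm{tol}_k>0$. An eigenvalue floor $\epsilon\ge0$ is imposed by using $X-\epsilon I$ as the variable [1, Remark 8].

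In what follows, a *cost* is any quadratic polynomial on $\mathbb S_n\times\mathbb S_p$ with positive definite Euclidean Hessian $\mathrm D^2J$. Costs are compared through their coefficients.

### 2.2 Random walk model

The system used in Section 4.3 is

$$x_{k+1}=x_k+w_k,\qquad y_k=x_k+v_k,\tag{1}$$

in $\mathbb R^n$, with independent white noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. The measurement difference $Z_k=y_k-y_{k-1}$, $k\ge0$, has autocovariances $Q+2R$ at lag zero and $-R$ at lag one. Thus $D_k$ is constant and injective, and the excitation is persistent.

We weight the two residuals $V_0=Q+2R-Z_kZ_k^T$ and $V_1=-R-Z_kZ_{k-1}^T$ by the positive definite form $\|V_0+2\,\mathrm{sym}V_1\|^2+\|V_1\|^2$. We take $\Psi_0^{-1}$ to be $h$ times the Frobenius form. With $h_k=h+k$ and

$$Y_k=(Y_k^Q,Y_k^R)=\big(Z_kZ_k^T+2\,\mathrm{sym}(Z_kZ_{k-1}^T),\ -\mathrm{sym}(Z_kZ_{k-1}^T)\big),$$

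the cost is, up to a constant,

$$J_k(X)=\frac{h_k}{2}\|X-A_k\|^2,\qquad A_k=\frac{h_{k-1}\hat X_{k-1}+Y_k}{h_k}.\tag{2}$$

The sequence $Y_k$ is stationary and finitely dependent with mean $(Q,R)$. Hence the ordinary RLS estimate $X_k^{LS}=(h\hat X_0+Y_1+\dots+Y_k)/h_k$ converges to $(Q,R)$ almost surely.

## 3 Riemannian Trust-Region method

### 3.1 Geometry near a face

Write $X=LL^T$ and represent a tangent vector as $LWL^T$. Its affine invariant norm is $\|W\|$, and the geodesic step leads to $X_+=L\,\mathrm{Exp}(W)L^T$. The choice of the factor $L$ does not affect the method. Separating the last row and column, which belong to $Q$, we use

$$L=\begin{bmatrix}L_1&0\\ t^TL_1&\sqrt\lambda\end{bmatrix},\qquad W=\begin{bmatrix}s&a/\sqrt2\\ a^T/\sqrt2&z\end{bmatrix},$$

where $L_1$ is the Cholesky factor of the leading block. The first $p$ entries of $t$ and $a$ vanish, so both are regarded as vectors in $\mathbb R^{n-1}$. We write $W=(s,a,z)$, so that $\|W\|^2=|s|^2+|a|^2+z^2$.

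When the Schur complement $\lambda$ is zero, $Q$ has the null vector $(-t,1)$. To first order, $s$ moves $X$ along a face, $a$ rotates the face, and $z$ changes $\log\lambda$.

All steps satisfy $\|W\|\le\bar\Delta$, where $\bar\Delta$ is the cap on the radius. The constants $C,C_1,c_0$ below are positive and depend only on $n,p,\bar\Delta$.

**Lemma 1.** *Let $E=\mathrm{Exp}(W)$ be partitioned like $W$. Then $|E_{12}|\le C|a|$ and*

$$\log\lambda_+\le\log\lambda+z-c_0|a|^2,\tag{3}$$
$$\mathrm{Tr}\,E_{11}\ge\mathrm{Tr}\,\mathrm{Exp}(s)+c_0|a|^2,\tag{4}$$
$$t_+-t=\sqrt\lambda\,L_1^{-T}E_{11}^{-1}E_{12}.\tag{5}$$

*Proof.* The block $E_{12}$ is smooth in $W$ and vanishes when $a=0$. Equation (5) follows by multiplying out $LEL^T$. For a unit vector $x$, strong convexity of the exponential on $[-\bar\Delta,\bar\Delta]$ gives

$$x^T\mathrm{Exp}(W)x\ge\exp(x^TWx)+\tfrac12\exp(-\bar\Delta)\big(|Wx|^2-(x^TWx)^2\big).$$

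Summing over an orthonormal eigenbasis of $s$ gives (4). Since $1/\lambda$ is the last diagonal entry of $X^{-1}$, the ratio $\lambda/\lambda_+$ is the last diagonal entry of $\mathrm{Exp}(-W)$. By the same inequality it is at least $\exp(-z)+\exp(-\bar\Delta)|a|^2/4$, which gives (3). ∎

Inequality (3) is the source of the failure. Every rotation shrinks $\lambda$ unless $z$ compensates for it.

### 3.2 Cost function, Gradient and Hessian

The second order Taylor polynomial of $J(X_+)-J(X)$ in $W$ is $m(W)=\langle g,W\rangle+\frac12\langle W,BW\rangle$, where

$$g=L^T\nabla J(X)L,\qquad \langle W,BW\rangle=\mathrm D^2J[LWL^T,LWL^T]+\mathrm{Tr}(gW^2).\tag{6}$$

These are the Riemannian gradient and Hessian. Set $\nu=\|g\|$. Since $\nu^2=\mathrm{Tr}(\nabla J\,X\,\nabla J\,X)$, the function $\nu$ is continuous on $\overline{\mathcal M}$. Uniformly on bounded sets of points and costs, $B$ is bounded and

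$$J(X_+)-J(X)-m(W)=O(\|W\|^3).\tag{7}$$

### 3.3 The iteration

Fix $\theta\in(0,1]$, $\kappa\in(0,1)$, $\rho_{\min}\in(0,1/4)$ and an initial radius $\Delta_1\in(0,\bar\Delta]$. At a point with $\nu>0$ and radius $\Delta$, tCG starts from $W^0=0$, $r^0=g$, $q^0=-g$ and computes

$$\alpha_i=\frac{\|r^i\|^2}{\langle q^i,Bq^i\rangle},\quad W^{i+1}=W^i+\alpha_iq^i,\quad r^{i+1}=g+BW^{i+1},\quad q^{i+1}=-r^{i+1}+\frac{\|r^{i+1}\|^2}{\|r^i\|^2}q^i .$$

If $\langle q^i,Bq^i\rangle\le0$ or $\|W^{i+1}\|\ge\Delta$, it moves forward from $W^i$ along $q^i$ and returns the point of norm $\Delta$. Otherwise it returns $W^{i+1}$ as soon as the standard rule [6, 15]

$$\|r^{i+1}\|\le\tau:=\nu\min(\kappa,\nu^\theta)$$

is met.

For the returned step $W$, put $P=-m(W)$ and $\rho=(J(X)-J(X_+))/P$. The step is accepted if $\rho>\rho_{\min}$. The radius is divided by $4$ if $\rho<1/4$. It is replaced by $\min(2\Delta,\bar\Delta)$ if $\rho>3/4$ and $\|W\|=\Delta$, and is kept otherwise.

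The *tCG path* is the polygon through $W^0,W^1,\dots$ that ends at the returned step. The next two lemmas collect standard facts [6, 7] in the form needed here.

**Lemma 2.** *Let $W$ lie on the leg of the tCG path that starts at $W^j$, and let $P=-m(W)$. The residuals $r^0,\dots,r^j$ are orthogonal, have norm at least $\tau$, and satisfy $\langle r^i,W^i\rangle=0$. Moreover $W=-\sum_{i\le j}\omega_ir^i$ with $\omega_i\ge0$. Both $P$ and the $\omega_i$ are nondecreasing along the path, and*

$$\omega_i\|r^i\|\le\|W\|,\qquad \omega_i\|r^i\|^2\le2\big(m(W^i)-m(W)\big)\le2P,\qquad \langle W,BW\rangle\le2P.\tag{8}$$

*If $W'$ precedes $W$ on the path, then $\langle W,W'\rangle\ge\|W'\|^2$.*

*Proof.* Orthogonality is the usual property of conjugate gradients, and it gives $j<d$. The recursion yields $q^l=-\|r^l\|^2\sum_{i\le l}r^i/\|r^i\|^2$. If $\tilde\alpha_l$ is the step parameter used on leg $l$, then

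$$\omega_i\|r^i\|^2=\sum_{l\ge i}\tilde\alpha_l\|r^l\|^2 .$$

No leg passes the minimum of $m$ on its line, so leg $l$ lowers $m$ by at least $\tilde\alpha_l\|r^l\|^2/2$. This proves the middle part of (8). The last part follows from $\langle W,BW\rangle=2\omega_0\|r^0\|^2-2P$. The other claims follow from orthogonality and the monotonicity of the $\omega_i$. ∎

**Lemma 3.** *For each $\nu_0>0$, RTR reaches a point with $\nu<\nu_0$. The number of iterations needed is bounded uniformly over bounded sets of initial points and compact sets of costs.*

*Proof.* The cost does not increase, so the iterates are uniformly bounded. The first leg gives

$$P\ge\tfrac12\nu\min(\Delta,\nu/\|B\|).\tag{9}$$

While $\nu\ge\nu_0$, (7) and (9) show that $\rho>1/4$ for all sufficiently small radii. The radius is therefore bounded below. Hence runs of rejected steps have bounded length, and each accepted step lowers $J$ by a fixed amount. ∎

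## 4 Stability Analysis

For a unit vector $e\in\mathbb R^n$, let $\mathcal F_e=\{(Q,R)\in\overline{\mathcal M}:Qe=0\}$. Fix a cost $J^\circ$ and a point $X^\circ\in\mathcal F_e$. Let $X^*=(Q^*,R^*)$ minimize $J^\circ$ over $\mathcal F_e$, and set

$$\Sigma=\{X\in\mathcal F_e:J^\circ(X)\le J^\circ(X^\circ)\}.$$

The curvature of the cost along the face is

$$\mu=\min\big\{\mathrm D^2J^\circ[V,V]:\ V=X^{*1/2}WX^{*1/2},\ W\in\operatorname{span}\mathcal F_e,\ \|W\|=1\big\}.$$

Put $\theta_2=1$, and $\theta_n=1/2$ for $n\ge3$.

**Assumption 4.**

1. Every point of $\Sigma$ has $\operatorname{rank}Q=n-1$ and $R\succ0$.
2. $\nabla_QJ^\circ(X^*)\,Q^*\ne0$.
3. Either $\theta<\theta_n$, or $\theta=\theta_n$ and $\mu\ge\mu_0$.

The constant $\mu_0$ depends only on $n,p,\bar\Delta$ and is fixed in the proof of Lemma 6. The second condition says that a rotation of the face lowers the cost to first order. In particular $X^*$ is not optimal.

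### 4.1 Steps near the face minimizer

Assumption 4 is in force in this subsection and the next. Rotate coordinates so that $e$ is the last basis vector. Divide all costs by $\mu$. The iteration is unchanged if the tolerance is rescaled too, and near $X^*$ it becomes

$$\tau=\mu^\theta\nu^{1+\theta}.$$

The statements below concern pairs $(X,J)$, with $X\in\mathcal M$, sufficiently close to $(X^*,J^\circ)$. The symbols $O$ and $o$ refer to this limit and are uniform in $\Delta\le\bar\Delta$. Unlike $C$, they may depend on all the fixed data.

Write $g=(g_s,\beta,g_z)$ and $G=\nabla J(X)$. Then $\beta=\sqrt{2\lambda}\,L_1^T(G_{12}+tG_{22})$. At $(X^*,J^\circ)$ we have $t=0$, $G_{11}=0$ and $G_{12}\neq0$. Therefore

$$\delta:=|\beta|\asymp\sqrt\lambda,\qquad \delta\le\nu=o(1),\qquad g_z=O(\delta^2).$$

The last term of (6) is

$$\mathrm{Tr}(gW^2)=\mathrm{Tr}(g_ss^2)+\tfrac12a^T(g_s+g_zI)a+\beta^T(s+zI)a+g_zz^2 .$$

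In $LWL^T$, the variables $a$ and $z$ carry the factors $\sqrt\lambda$ and $\lambda$. The blocks of $B$ consequently satisfy

$$B_{ss}\succeq(1-o(1))I,\quad \|B_{aa}\|\le\nu,\quad |B_{az}|\le\delta,\quad B_{sa}=O(\delta),\quad B_{sz},B_{zz}=O(\delta^2).\tag{10}$$

The residual $r=g+BW$ at any $W=(s,a,z)$ thus obeys

$$r_a=\beta+B_{aa}a+O(\delta\|W\|),\qquad |r_z|\le\delta|a|+O(\delta^2).\tag{11}$$

If $W'=(s',a',z')$ precedes or equals $W$ on the tCG path, then (8) and (10) give

$$|s'|^2\le4P+o(\|W\|^2).\tag{12}$$

Define $\ell=\nu^{1/2}+\delta^{1/3}$. The following lemma shows that tCG does not supply the compensation needed in (3).

**Lemma 5.** *Fix $K,\chi>0$. If $\theta=\theta_n$, suppose that $\mu$ is sufficiently large in terms of $K,\chi,n,p$. Then every point $W=(s,a,z)$ of the tCG path with $\|W\|\le K\ell$ satisfies*

$$|z|\le\chi\|W\|^2+O(P).$$

*Proof.* Write $W^i=(s^i,a^i,z^i)$ and $S=\sum_i\omega_i|r_z^i|$. By Lemma 2, $S$ bounds $|z|$, $|z^i|$ and $|z-z^i|$. It suffices to prove

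$$S\le16\|W\|\sum_i|s^i|+\tfrac\chi2\|W\|^2+O(P),\tag{13}$$

because (12) and Young's inequality then give the claim. We have $\|W^i\|\le\|W\|=o(1)$. The relation $\langle r^i,W^i\rangle=0$ gives

$$|\langle r_a^i,a^i\rangle|\le|r_s^i||s^i|+|r_z^i||z^i|.\tag{14}$$

*Case 1: $\|B_{aa}\|\|W\|\le\delta/4$, or $n=2$ and $B_{aa}<0$.* We claim that

$$|r_a^i|\ge\delta/2,\qquad |\langle r_a^i,a^i\rangle|\ge\delta|a^i|/4 .$$

Under the first condition, (11) gives $|r_a^i-\beta|\le\delta/2$. Each $r_a^i$ is then within $30^\circ$ of $\beta$. So is $-a^i$, being a nonnegative combination of these vectors, and the claim follows. Under the second condition $a^i$ is a scalar, and induction with (11) gives $a^i\beta\le0$ and $r_a^i/\beta\ge1/2$.

Combining the claim with (11) and (14),

$$|r_z^i|\le4\|r^i\||s^i|+4|r_z^i||z^i|+O(\|r^i\|^2).$$

The middle term can be absorbed on the left. Multiplying by $\omega_i$ and using (8) gives $\omega_i|r_z^i|\le8\|W\||s^i|+O(P)$, which proves (13).

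In the remaining cases,

$$\delta<4\|B_{aa}\|\|W\|\le4\nu\|W\|\le4K\nu(\nu^{1/2}+\delta^{1/3}).$$

With $C_K$ depending only on $K$, it follows that

$$\delta\le C_K\nu^{3/2},\qquad \delta\|W\|\le C_K\nu^2,\qquad \delta=o(\|W\|),\qquad |r_z^i|\le2\delta\|W\|.\tag{15}$$

*Case 2: $n\ge3$.* By (8) and (15),

$$\omega_i|r_z^i|\le2\frac\delta\tau\|W\|^2\le2C_K\mu^{-\theta}\nu^{1/2-\theta}\|W\|^2 .$$

The coefficient is $o(1)$ if $\theta<1/2$. It is as small as required if $\theta=1/2$ and $\mu$ is large. This proves (13).

*Case 3: $n=2$ and $B_{aa}>\delta/(4\|W\|)$.* Put $V=W-W^i$. We have $\delta^2=o(B_{aa})$ and

$$2\delta|V_aV_z|\le\tfrac14B_{aa}V_a^2+16\,\delta\|W\|V_z^2 .$$

Hence (10) and (15) imply

$$\langle V,BV\rangle\ge\tfrac12|V_s|^2+\tfrac12B_{aa}V_a^2-17\,\delta\|W\|V_z^2 .$$

By (8), $\omega_i\|r^i\|^2\le-2\langle r^i,V\rangle-\langle V,BV\rangle$. Maximize the resulting bound over $V_s$ and $V_a$, and use $|V_z|\le S$ and $V_z=o(1)$. This gives

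$$\omega_i\|r^i\|^2\le2|r_s^i|^2+\frac{2(r_a^i)^2}{B_{aa}}+5\,\delta\|W\|S.\tag{16}$$

Also, (11) and (14) give

$$|r_a^i||r_z^i|\le\delta\|r^i\|\big(|s^i|+S+O(\delta)\big).$$

Multiplying (16) by $|r_z^i|/\|r^i\|^2$, we obtain

$$\omega_i|r_z^i|\le4\delta\|W\|+8\|W\|\big(|s^i|+S+O(\delta)\big)+10\Big(\frac{\delta\|W\|}{\tau}\Big)^2S .$$

Here $\delta\|W\|=o(\|W\|^2)$ and $\delta\|W\|/\tau\le C_K\mu^{-\theta}\nu^{1-\theta}$. Sum over the at most $d$ indices. The total coefficient of $S$ on the right is at most $1/2$ if $\theta<1$, or if $\theta=1$ and $\mu$ is large. Absorbing this term proves (13). ∎

**Lemma 6.** *Every accepted step satisfies $\|W\|=o(1)$, $\|W\|^2=O(|a|^2+P)$, and*

$$\log\lambda_+\le\log\lambda-\tfrac12c_0|a|^2+O(P).\tag{17}$$

*Proof.* We first bound $a$. Let $\tilde s=E_{11}-I$. Since $J$ is quadratic, Lemma 1 and (10) give

$$0>J(X_+)-J(X)\ge\tfrac14|\tilde s|^2-\nu|\tilde s|-C\delta|a|-O(\delta^2),$$
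$$0>m(W)\ge\tfrac14|s|^2-\nu|s|-C\delta|a|-\tfrac12\nu|a|^2-O(\delta^2).$$

Since $\nu\le\ell^2$, $\delta\le\ell^3$ and $\ell=o(1)$, these imply

$$|s|^2+|\tilde s|^2\le C(\ell^4+\ell^3|a|+\ell^2|a|^2).$$

By (4), $|a|^2\le C(|s|+|\tilde s|)$. Hence $|a|\le C_1\ell$ and $|s|\le C\ell^2$.

Apply Lemma 5 with $K=2C_1$ and $\chi=\min\{1/(4\bar\Delta),c_0/6\}$. This choice determines $\mu_0$.

Suppose that $\|W\|>K\ell$, and let $W'$ be the point of the path with norm $K\ell$. By (10), $-m(W')\le\nu K\ell+o(\ell^2)=o(\ell^2)$. Lemma 5 then gives $|z'|\le(\chi+o(1))K^2\ell^2$. By Lemma 2,

$$K^2\ell^2\le\langle W,W'\rangle\le(|s|+|a|)K\ell+\bar\Delta|z'|\le\big(\tfrac34+o(1)\big)K^2\ell^2,$$

a contradiction.

So $\|W\|\le K\ell$, and Lemma 5 applies to $W$ itself. By (12), $\|W\|^2\le2(|a|^2+z^2)+O(P)$. Since $z=o(1)$, we get $|z|\le3\chi|a|^2+O(P)$. This gives the bound on $\|W\|^2$, and (3) gives (17). ∎

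The loss in (17) is quadratic in $a$, whereas the rotation (5) is linear. Very short steps could therefore rotate the face at little expense. The next lemma excludes this. Fix

$$\frac1{1+\theta}<\sigma<1,$$

and note that $\sigma>1/2$.

**Lemma 7.** *If $\Delta\le\delta^\sigma$, then $\rho>1/4$. For any radius, an accepted step satisfies*

$$\min(\Delta,\delta^\sigma)^2=O(|a|^2+P).$$

*Proof.* Let $\Delta\le\delta^\sigma$. If $\nu>\delta^{1/2}$, then (9) gives $P\ge\nu\Delta/2\ge\delta\|W\|/2$. If $\nu\le\delta^{1/2}$, then (11) gives $r_a^i=\beta+o(\delta)$. In that case $\|r^i\|\ge\delta/2$, and (8) gives $\|W\|\le4dP/\delta$. In both cases (7) yields

$$|1-\rho|=O(\|W\|^2/\delta)=O(\delta^{2\sigma-1})=o(1).$$

The second assertion is clear if $|a|\ge\delta^\sigma$, and follows from (9) if $\nu\ge\delta^\sigma$. Otherwise, (11) and Lemma 6 show that the residual at $W$ has $r_a=\beta+o(\delta)$, while $\tau=O(\delta^{\sigma(1+\theta)})=o(\delta)$. The residual test is not met, so $\|W\|=\Delta$. Lemma 6 completes the proof. ∎

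### 4.2 Convergence of the trust-region iterates

Subscripts $i$ now count RTR iterations.

**Proposition 8.** *For every $\eta>0$ there is a neighborhood of $(X^*,J^\circ)$ with the following property. If $(X_1,J)$ lies in it, $X_1\in\mathcal M$, and the initial radius is at least $\lambda_1^{\sigma/2}$, then all iterates stay within $\eta$ of $X^*$. They converge to a point with $Q$ singular and $\nu=0$.*

*Proof.* An accepted step lowers $J$ by at least $\rho_{\min}P$. By (17), for a sufficiently large fixed $M$ the function

$$\Phi(X)=\lambda\exp\big(M(J(X)-J^\circ(X^*))\big)$$

satisfies, at every accepted step,

$$\Phi_+\le\Phi\exp\big(-\tfrac12c_0(|a|^2+P)\big).\tag{18}$$

Choose a ball $\mathcal B$ about $X^*$ of radius less than $\eta$, and a neighborhood of $J^\circ$, on which the lemmas hold and $1/2\le\Phi/\lambda\le2$.

Suppose that $X_1,\dots,X_i\in\mathcal B$. Up to this time $\Phi$ is nonincreasing, and the radius is reduced only when it exceeds $\delta^\sigma\asymp\Phi^{\sigma/2}$. Hence the radius stays above a fixed multiple of $\Phi^{\sigma/2}$. Lemma 7 now gives $\delta^{2\sigma}=O(|a|^2+P)$ at accepted steps, and so

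$$\delta|a|\le\delta^{1-\sigma}(\delta^{2\sigma}+|a|^2)=O\big(\delta^{1-\sigma}(|a|^2+P)\big).$$

With $\gamma=(1-\sigma)/2$, equations (5) and (18) imply

$$|t_+-t|=O(\Phi^\gamma-\Phi_+^\gamma).\tag{19}$$

Summing gives $|t_{i+1}-t_1|=O(\lambda_1^\gamma)$. Also $\lambda_{i+1}=O(\lambda_1)$ by (3). Both bounds are uniform in $i$.

The point $X_{i+1}$ lies in a fixed bounded set and is within $O(|t_{i+1}|+\lambda_{i+1})$ of $\operatorname{span}\mathcal F_e$. The derivative of $J^\circ$ at $X^*$ vanishes on that subspace. By strong convexity, there is a constant $c>0$ such that

$$c\|X_{i+1}-X^*\|^2\le J^\circ(X_{i+1})-J^\circ(X^*)+O(|t_{i+1}|+\lambda_{i+1}).$$

Since $J(X_{i+1})\le J(X_1)$, the right side is bounded by a quantity that tends to zero as $(X_1,J)\to(X^*,J^\circ)$, uniformly in $i$. For a small enough initial neighborhood, therefore, $X_{i+1}\in\mathcal B$. By induction all iterates lie in $\mathcal B$.

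By (19), $t_i$ converges to some $t_\infty$. Lemma 3 gives $\liminf\nu_i=0$. Since $\delta\le\nu$ and $\Phi$ is monotone, $\lambda_i\to0$. All cluster points thus lie in the relative interior of the face with null vector $(-t_\infty,1)$, and they have the same cost. One of them has $\nu=0$, so it is the unique minimizer of $J$ on that face. Hence all cluster points coincide. ∎

**Theorem 9.** *Under Assumption 4, for every $\eta>0$ there is a neighborhood of $(X^\circ,J^\circ)$ such that the following holds for each $(X_1,J)$ in it with $X_1\in\mathcal M$. The RTR iterates stay within $\eta$ of $\Sigma$, their Riemannian gradients tend to zero, and they converge to a point $X_\infty$ with*

$$\|X_\infty-X^*\|\le\eta,\qquad \det Q_\infty=0,\qquad \nabla_QJ(X_\infty)\,Q_\infty\ne0 .$$

*In particular, $X_\infty$ does not minimize $J$ over $\overline{\mathcal M}$.*

*Proof.* The set $\Sigma$ is compact and lies in the relative interior of $\mathcal F_e$. For the cost $J^\circ$, the only zero of $\nu$ on $\Sigma$ is therefore $X^*$. Choose $\nu_0$ so small that every $X\in\Sigma$ with $\nu\le\nu_0$ gives a pair $(X,J^\circ)$ in the interior of the neighborhood of Proposition 8.

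Let $N$ be the first index with $\nu_N<\nu_0$. By Lemma 3 it is bounded uniformly near $(X^\circ,J^\circ)$. Each step satisfies $X_+\preceq\exp(\bar\Delta)X$. Hence, for $i\le N$,

$$e^TQ_ie\le\exp(N\bar\Delta)\,e^TQ_1e,\qquad J(X_i)\le J(X_1).$$

As $(X_1,J)\to(X^\circ,J^\circ)$, all cluster points of these iterates therefore lie in $\Sigma$, and those of $X_N$ have $\nu\le\nu_0$. Moreover $\lambda_N\to0$, while $\Delta_N\ge4^{-N}\Delta_1$. Proposition 8 applies from iteration $N$ on.

We may assume that $\eta$ is small. Then $\nabla_QJ(X_\infty)Q_\infty\ne0$ by continuity, and this product vanishes at the minimizer over $\overline{\mathcal M}$. ∎

**Remark 10.** By (10), the Riemannian Hessian satisfies $B\succeq-O(\nu)I$ along the tail of the sequence. An approximate second order optimality test therefore does not detect the failure either.

### 4.3 Convergence of the noise covariance estimates

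Consider the estimator of Section 2.2 with floor $\epsilon\ge0$. Suppose that $Q,R,\hat Q_0,\hat R_0\succ\epsilon I$. In Proposition 11 and in both proofs below, $\epsilon I$ is subtracted from the true covariances, from all estimates and from $Y_k$. This preserves (2). Denote the shifted true pair by $\bar X$.

The first step is to exhibit data for which ordinary RLS becomes slightly indefinite, the situation for which RTR was introduced.

**Proposition 11.** *There are a unit vector $e$ and $c\in(0,1)$ such that, for every small $\eta>0$ and all sufficiently large $h$, the following event $\Omega$ has positive probability. For all $k$,*

$$Q_k^{LS}\succeq c(I-ee^T)-\eta I,\qquad R_k^{LS}\succeq cI,\qquad \|X_k^{LS}\|\le1/c,\qquad \|Y_k\|\le\eta h_k,\tag{20}$$

*and $e^TQ_{k_0}^{LS}e\le-\eta/4$ for some $k_0$.*

*Proof.* Let $e$ be an eigenvector of $\hat Q_0$. The data $Z_k=(-1)^k\Lambda e$ give

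$$Y_k=(-\Lambda^2ee^T,\ \Lambda^2ee^T)-\epsilon I .$$

For these data, let $k_0$ be the first time at which $e^TQ_k^{LS}e\le-\eta/3$. For large $h$ this value exceeds $-\eta/2$, and $k_0/h=O(\Lambda^{-2})$ uniformly in $\eta<1$. Fix $\Lambda$ so large that all other eigenvalues of $X_k^{LS}$ stay above $\lambda_{\min}(\hat X_0)/2$ up to time $k_0$.

Choose $c$, independently of $\eta$ and $h$, so that these matrices and $\bar X$ satisfy the first three inequalities of (20) with $2c$ and $\eta/2$ in place of $c$ and $\eta$. Let $\Omega'$ be the event that $Z_0,\dots,Z_{k_0}$ are close enough to the prescribed values to retain half of these margins and $e^TQ_{k_0}^{LS}e\le-\eta/4$, and that $|v_{k_0}|\le1$. It has positive probability.

For $k>k_0$, the matrix $X_k^{LS}$ is a convex combination of $X_{k_0}^{LS}$ and $\bar X$, plus

$$h_k^{-1}\sum_{k_0<j\le k}(Y_j-\bar X).$$

Given $\Omega'$, the terms $Y_{k_0+1}$ and $Y_{k_0+2}$ are bounded in probability uniformly in $h$. The later terms are independent of $\Omega'$. By the strong law, the suprema over $k>k_0$ of the displayed expression and of $\|Y_k\|/h_k$ tend to zero in conditional probability as $h\to\infty$. Hence $\Pr\{\Omega\mid\Omega'\}>0$ for large $h$. ∎

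**Theorem 12.** *Consider the system (1) with $n\ge2$, the weights of Section 2.2, and $\theta\le\theta_n$. Let $Q,R,\hat Q_0,\hat R_0\succ\epsilon I$ be arbitrary. For every sufficiently large $h$ there are deterministic numbers $\bar\nu_k>0$ with the following property. If $0<\mathrm{tol}_k\le\bar\nu_k$ for all $k$, then with positive probability*

$$\hat R_k\to R,\qquad \hat Q_k\to\epsilon I+\Pi(Q-\epsilon I)\Pi\ne Q,$$

*where $\Pi$ is a random orthogonal projector of rank $n-1$.*

*Proof.* Take $e$, $c$ and $\Omega$ from Proposition 11. We choose $\eta$ small in terms of $c$, and then $h\ge1/\eta$ large. Let $e_k$ be a measurably chosen unit eigenvector for the smallest eigenvalue of $\hat Q_k$, and put $\Pi_k=I-e_ke_k^T$.

*Step 1: nondegeneracy of the data.* Condition on the noises that determine $Z_0,\dots,Z_{k-1}$. Then $\xi=Z_k+Z_{k-1}$ is Gaussian with a fixed nonsingular covariance. For a unit vector $f\perp e_{k-1}$ determined by the past,

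$$f^TY_k^Qe_{k-1}=(f^T\xi)(e_{k-1}^T\xi)+\text{constant}.$$

This has modulus less than $\zeta$ with probability $O(\sqrt\zeta)$, uniformly in the past. To see this, discard the event $|e_{k-1}^T\xi|\le\sqrt\zeta$ and condition on $e_{k-1}^T\xi$. We can therefore choose $\zeta_k>0$, independently of the tolerances, such that with probability at least $\Pr\{\Omega\}/2$ the event $\Omega$ occurs and

$$|\Pi_{k-1}Y_k^Qe_{k-1}|\ge\zeta_k\quad\text{for all }k.\tag{21}$$

We work on this event, and set $\eta_k=\min(\eta2^{-k},\zeta_k/3)/h_k$.

*Step 2: choice of the tolerances.* Let $\mathcal K\subset\overline{\mathcal M}$ be the compact set on which $\|X\|\le2/c$ and all eigenvalues, except possibly the smallest one of $Q$, are at least $c/2$. Suppose for now that

$$\hat X_{k-1},\hat X_k\in\mathcal K,\qquad \|A_k-\hat X_{k-1}\|\le c/10.\tag{22}$$

Consider a singular $X^\circ\in\mathcal K$ in place of $\hat X_{k-1}$, and a cost (2) satisfying (21) and the norm bound in (22). For fixed $k$ these pairs form a compact set. Each satisfies Assumption 4:

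* the set $\Sigma$ lies within $c/5$ of $X^\circ$;
* the second condition follows from (21);
* $\mu\ge h(c/4)^2\ge\mu_0$.

By Theorem 9 and compactness, $|\hat Q_ke_{k-1}|\to0$ uniformly as $\lambda_{\min}(\hat Q_{k-1})\to0$, at whichever iteration RTR is stopped. Now $|A_k^Qe_{k-1}|\ge\zeta_k/h_k$ by (21), and the second smallest eigenvalue of $\hat Q_k$ is at least $c/2$. Hence there is a deterministic $\bar\lambda_{k-1}>0$ such that

$$\lambda_{\min}(\hat Q_{k-1})\le\bar\lambda_{k-1}\quad\Longrightarrow\quad \|\hat X_k-A_k\|>\eta_k\ \text{ and }\ \|\Pi_k-\Pi_{k-1}\|\le\eta_k.\tag{23}$$

Next, a zero of $\nu$ satisfies $X(X-A_k)X=0$. In $\mathcal K$ it is either $A_k$ or the orthogonal projection of $A_k$ onto the span of its own face. By compactness, we can choose $\bar\nu_k$ so that $\nu(\hat X_k)\le\bar\nu_k$ implies

$$\|\hat X_k-\mathcal P_kA_k\|\le\min(\eta_k,\bar\lambda_k).\tag{24}$$

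Here $\mathcal P_k$ is either the identity or the compression $(Q',R')\mapsto(\Pi_kQ'\Pi_k,R')$. In the second case $\lambda_{\min}(\hat Q_k)\le\bar\lambda_k$. By (23), once a compression occurs, every later $\mathcal P_k$ is a compression.

*Step 3: comparison with RLS.* Let $\mathcal P_0$ be the identity, and put $U_k=h_k(\hat X_k-\mathcal P_kX_k^{LS})$. From (2),

$$U_k=\mathcal P_kU_{k-1}+h_k(\hat X_k-\mathcal P_kA_k)+h_{k-1}\mathcal P_k(\mathcal P_{k-1}-\mathrm{id})X_{k-1}^{LS}.$$

The last term vanishes if $\mathcal P_{k-1}$ is the identity. Otherwise $\mathcal P_k(\mathcal P_{k-1}-\mathrm{id})=\mathcal P_k(\mathcal P_{k-1}-\mathcal P_k)$ has norm at most $2\eta_k$. As long as (22) holds, we therefore have

$$\|\hat X_k-\mathcal P_kX_k^{LS}\|\le\frac{3\eta}{c\,h_k}.\tag{25}$$

We now verify (22) by induction. Suppose that $\hat X_{k-1}$ satisfies the conditions defining $\mathcal K$ with the stronger bounds $3/(2c)$ and $3c/4$, as $\hat X_0$ does. Then

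$$\|A_k-\hat X_{k-1}\|\le\eta+\frac{2}{ch}\le\frac c{10}.$$

Since RTR does not increase (2), $\|\hat X_k-\hat X_{k-1}\|\le c/5$. Thus (22) and (25) hold at time $k$.

If $\mathcal P_k$ is the identity, (20) and (25) restore the stronger bounds. Otherwise, let $T\le k$ be the first time of compression. With constants depending only on $c$,

$$\|\hat X_T-X_T^{LS}\|\le\|\hat X_{T-1}-A_T\|+\|U_{T-1}\|/h_T=O(\eta).$$

Since $e_T^T\hat Q_Te_T\le\eta_T$, the first inequality of (20) gives $|(I-ee^T)e_T|^2=O(\eta)$. By (23), $\|\Pi_k-(I-ee^T)\|=O(\sqrt\eta)$, and so

$$\Pi_kQ_k^{LS}\Pi_k\succeq\big(c-O(\sqrt\eta)\big)\Pi_k .$$

For small $\eta$, (20) and (25) again restore the stronger bounds. The induction is complete.

*Step 4: the limit.* If $\mathcal P_{k_0}$ were the identity, (25) would give $e^T\hat Q_{k_0}e\le-\eta/4+3\eta/(ch)<0$, which is impossible. Hence $\mathcal P_k$ is a compression for all $k\ge k_0$. By (23), $\Pi_k$ converges to a projector $\Pi$ of rank $n-1$. Since $X_k^{LS}\to\bar X$ almost surely, (25) gives the stated limit once the shift is undone. ∎

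**Remark 13.** On this event the covariance $\hat P_{k|k-1}$ computed by the adaptive filter does not converge to the optimal steady state covariance. If it did, the Riccati recursion and $\hat R_k\to R$ would force $\hat Q_k\to Q$.

## 5 Examples

**Frobenius distance.** Let $p=0$ and $J(Q)=\frac h2\|Q-A\|^2$ with $A\succ0$. Let $e$ be any unit vector that is not an eigenvector of $A$, and put $\Pi=I-ee^T$. Then

$$Q^*=\Pi A\Pi,\qquad \nabla J(Q^*)Q^*=-h\,ee^TAQ^*\ne0,\qquad \mu\ge h\lambda_{\min}(A)^2 .$$

The first condition of Assumption 4 holds for every $Q^\circ\in\mathcal F_e$ with $\|Q^\circ-Q^*\|<\lambda_{\min}(A)$. Suppose that $\theta<\theta_n$, or that $\theta=\theta_n$ and $h$ is large. Then Theorem 9 applies to almost every face $\mathcal F_e$, unless $A$ is a multiple of the identity.

For instance, take the process noise covariance simulated in [1] and a diagonal initial point,

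$$A=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad Q_1=\begin{bmatrix}u&0\\0&\lambda\end{bmatrix},\qquad 0<u<6 .$$

For all sufficiently small $\lambda>0$, RTR converges to a rank one matrix close to $\mathrm{diag}(3,0)$. Yet the cost decreases strictly along the line segment from that limit to $A$.

Two idealized steps illustrate the mechanism. The step $W=(0,\sqrt2\,b,0)$ changes $t$ by $\sqrt{\lambda/u}\,\tanh b$, multiplies $u$ by $\cosh b$, and divides $\lambda$ by $\cosh b$. A step along the face then restores $u$ but does not restore $\lambda$. Each repetition rotates the matrix less than the one before, and the total rotation is finite.

**One update of the filter.** In (2), let $\epsilon=0$, $\theta\le\theta_n$, $Z_{k-1}=0$, and let $Z_k$ be neither parallel nor orthogonal to $e$. Let $X^\circ$ lie in the relative interior of $\mathcal F_e$, take $h$ large, and take $\hat X_{k-1}\in\mathcal M$ close to $X^\circ$. The RLS update $A_k$ is then SPD. By Theorem 9, RTR converges to a singular matrix instead. The same is true for an open set of measurements, contrary to [1, Proposition 10].

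## 6 Conclusion

The trust-region method with the affine invariant metric and tCG keeps every iterate positive definite, but it need not find the least squares estimate. Under Assumption 4, its attempts to rotate a nearly singular matrix drive the smallest eigenvalue to zero before the rotation is complete. In the setting of Theorem 12, a transient loss of definiteness in ordinary RLS then leaves a permanent error in the RTR estimate, even if the initial guess is the true value.

The false limits can be detected by monitoring $\nabla J(X)X$ in place of the Riemannian gradient. They are excluded by adding a positive multiple of $-\log\det X$ to the cost, since the sublevel sets are then compact in $\mathcal M$.

The proofs give no numerical size for the set of bad initial points, the tolerances $\bar\nu_k$, or the probability of failure. They do not cover $n\ge3$ with $\theta>1/2$, costs of small curvature at $\theta=\theta_n$, or exact solution of the trust-region subproblem. These cases remain open.
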